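# Minimax rates for the density of a possibly missing response when the regression function is misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a parametric regression model with independent errors, a convolution estimator recovers the response density at rate $n^{-1/2}$ under suitable conditions, even with responses missing at random. We determine how wrong the model may be. The regression function may differ from the model by any function of $L_p$-norm at most $\eta$, and the response probability is known up to a relative $L_2$-error $\omega$. The error density ranges over a sufficiently large Hölder ball of order $\beta=k+\alpha$, with $k\ge1$ an integer, $0<\alpha\le1$ and $2k\le p<\infty$. We assume that the working regression functions have densities of bounded variation and that their parameter can be estimated to order $\eta+n^{-1/2}$. We find the minimax rate in probability at a point, up to constants, for all $\eta,\omega\in[0,1]$. Root-$n$ estimation is possible exactly when $\eta\omega=O(n^{-1/2})$ and $\eta=O(n^{-\gamma})$. Here $\gamma=1/(2\beta)$ if $\alpha\ge1/2$. If $\alpha<1/2$, the hyperbola $1/(2\beta)$ must be replaced by its chord between $k$ and $k+1/2$.

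*Keywords:* convolution estimator, missing at random, higher order bias correction, minimax lower bound.
*MSC:* 62G07, 62J02, 62G20, 62C20

## 1. Introduction

Consider the regression model $Y=r(X)+\varepsilon$, in which the error $\varepsilon$ has mean zero and density $f$ and is independent of the covariate vector $X$. The data are $n$ independent copies of $(X,\delta Y,\delta)$. Responses are *missing at random*, so the indicator $\delta$ satisfies $P(\delta=1|X,Y)=\pi(X)$. We want to estimate the response density at a fixed point $y$,
$$q(y)=Ef\{y-r(X)\}.$$

Müller (2012) treats the case in which $r=r_\vartheta$ belongs to a parametric family, $r_\vartheta(X)$ has a density $g$ of bounded variation, and $f'$ is Lipschitz. She shows that a weighted estimator of the convolution $q=f*g$ is root-$n$ consistent, and efficient when $\vartheta$ is estimated efficiently. No model for $\pi$ is needed. She also fits a line to data with a sinusoidal regression function, finds almost no loss, and suggests that in finite samples a rough specification of $r$ will often do.

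We ask how far this robustness can be pushed by any estimator. Let $r=r_\vartheta+\Delta$, where $\Delta$ has $L_p$-norm at most $\eta$ and is otherwise arbitrary. Let $\pi$ be known up to a relative error $\omega$, and let $f$ have Hölder smoothness $\beta=k+\alpha>1$. Under the conditions of Section 2, for $2k\le p<\infty$ and a sufficiently large Hölder ball, we show that the minimax rate is
$$
\rho_n=n^{-1/2}+\eta\omega+\min\{\eta^\beta+\zeta_n,\ n^{-\beta/(2\beta+1)}\},
\qquad
\zeta_n=\Big(\frac{\eta^{k(2k+1)}}{n^{2\alpha}}\Big)^{1/(2\beta+1)}. \tag{1.1}
$$

Three features of this rate stand out.

1. If nothing is known about $\pi$, the rate is $n^{-1/2}+\eta$. No estimator then tolerates misspecification of larger order than $n^{-1/2}$, whatever the value of $\beta$.

2. If $\pi$ is known, for example if no response is missing, much more is possible. At Müller's smoothness level $\beta=2$, the root-$n$ rate survives exactly up to $\eta\asymp n^{-1/4}$. Her estimator in general loses it once $n^{1/2}\eta\to\infty$; see Section 5.

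3. A Taylor expansion of $f$ suggests the threshold $\eta\asymp n^{-1/(2\beta)}$ for known $\pi$. This is correct only for $\alpha\ge1/2$. For $\alpha<1/2$ the term $\zeta_n$ gives a strictly smaller threshold, and this happens again above every integer $k$.

Convolution estimators go back to Frees (1994). For nonparametric $r$ they are studied by Escanciano and Jacho-Chávez (2012), Støve and Tjøstheim (2012), and Schick and Wefelmeyer (2013). These papers estimate $r$ by smoothing. The last one obtains an efficient estimator when $X$ is univariate and $r$ is twice continuously differentiable with positive derivative. In our model $r$ has no smoothness, and $r(X)$ need not have a density.

Our neighborhoods resemble the approximately linear models of Sacks and Ylvisaker (1978) and the structure-agnostic models of Balakrishnan, Kennedy and Wasserman (2023). Product terms like $\eta\omega$ are familiar in the latter setting (Jin and Syrgkanis, 2024). Corrections of higher order are developed by Mackey, Syrgkanis and Zadik (2018) and, for parametric conditional likelihoods, by Bonhomme, Jochmans and Weidner (2024).

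Closest to our upper bound are Jin, Mackey and Syrgkanis (2025). They use independence of the noise to obtain errors $n^{-1/2}+\eta^m$, with integer $m$, for noise cumulants and for a partially linear coefficient. Their lower bounds concern binary and Gaussian treatments and are of second order. In our problem the function being expanded is the unknown error density itself, and its derivatives must be estimated. To our knowledge, the rate (1.1) and the lower bounds $\eta^\beta$ and $\zeta_n$ are new.

Section 2 constructs the estimators and Section 3 gives the lower bound. The main result is Theorem 3 in Section 4. Section 5 contains examples and discussion, and the lemmas are proved in Section 6.

## 2. The corrected estimator

Fix $\beta=k+\alpha$ with an integer $k\ge1$ and $0<\alpha\le1$, an exponent $p\in[2k,\infty]$, and a constant $L\ge1$. We are given a family $\{r_t:t\in\Theta\}$, a nonempty set $\mathcal M$ of covariate distributions, and a function $\pi_0$ with $1/L\le\pi_0\le1$. We write $\|\cdot\|_{M,s}$ for the norm of $L_s(M)$ and $\|\cdot\|_s$ for Lebesgue norms. For a function $K$ we put $K_h(v)=K(v/h)/h$.

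For $\eta,\omega\in[0,1]$, the model $\mathcal P(\eta,\omega)$ consists of the regression laws from Section 1 that have covariate distribution $M\in\mathcal M$ and satisfy the next three conditions.

**Condition F.** The density $f$ has mean zero and variance at most $L$. The functions $f,\dots,f^{(k)}$ are bounded by $L$, and $|f^{(k)}(u)-f^{(k)}(v)|\le L|u-v|^\alpha$.

**Condition R.** We have $\|r-r_\vartheta\|_{M,p}\le\eta$ for some $\vartheta\in\Theta$.

**Condition P.** We have $E\pi(X)\ge1/(2L)$ and $\|\pi/\pi_0-1\|_{M,2}\le\omega$.

Complete data correspond to $\pi_0=1$, $\omega=0$. An unknown mechanism corresponds to $\pi_0=1$, $\omega=1$. In all cases $\varepsilon$ is independent of $(X,\delta)$.

All $O_p$ statements are uniform over $\mathcal P(\eta,\omega)$ and over the values of $\eta,\omega$ under consideration. The symbol $\lesssim$ hides constants that do not depend on $n,\eta,\omega$. We make two assumptions on the working family.

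**Condition G.** For all $M\in\mathcal M$ and $t\in\Theta$, the variable $r_t(X)$ has a density of total variation at most $L$. In particular, this density is bounded by $L$.

**Condition T.** There is an estimator $\hat\vartheta$ with values in $\Theta$, not depending on $\eta$ or $\omega$, such that $\|r_{\hat\vartheta}-r\|_{M,p}=O_p(\eta+n^{-1/2})$.

Condition T is automatic if $\Theta$ is a single point, as when the fit is supplied from outside. Further examples are given in Section 5.

The residuals of a misspecified fit are blurred versions of the errors. We therefore need a Taylor expansion in terms of blurred derivatives. Its coefficients are Appell polynomials, which also appear in Jin, Mackey and Syrgkanis (2025).

**Lemma 1.** *Let $Z$ satisfy $E|Z|^{k+1}\lesssim\eta^{k+1}$. Define polynomials $c_0=1,c_1,\dots,c_k$ recursively by*
$$\sum_{j=0}^l c_j(z)\frac{EZ^{l-j}}{(l-j)!}=\frac{z^l}{l!},\qquad l=0,\dots,k.$$
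*Then $|c_j(z)|\lesssim(|z|+\eta)^j$. If $F^{(k)}$ is Hölder of order $a\in(0,1]$ with constant at most $L$, then*
$$\Big|F(z)-\sum_{j=0}^kc_j(z)EF^{(j)}(Z)\Big|\lesssim(|z|+\eta)^{k+a}.$$

Discard at most three observations and split the sample into four parts $I_1,\dots,I_4$ of equal size. Compute $\hat\vartheta$ from $I_1$, and put $U=r_{\hat\vartheta}(X)$ and $V=Y-U$.

Let $\hat\varphi$ be the empirical characteristic function of the observed residuals $V_i$ in $I_2$. Set $t_l=l/(2kL)$ for $l=1,\dots,k$. Let $(w_{jl})$ be the inverse of the Vandermonde type matrix with entry $(\mathrm it_l)^j$ in row $l$ and column $j$, where $1\le j,l\le k$. Define
$$\hat A_j(v)=\operatorname{Re}\sum_{l=1}^kw_{jl}\Big\{\frac{e^{\mathrm it_lv}}{\hat\varphi(t_l)}-1\Big\},\qquad j=1,\dots,k.$$

Let $K$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k$. With $N=\sum_{i\in I_3}\delta_i$, put
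$$\hat d_j(u)=\frac{(-1)^j}{N}\sum_{i\in I_3}\delta_i(K_{h_j})^{(j)}(y-u-V_i),\qquad j=0,\dots,k.$$
The corrected estimator is
$$\hat q_1=\frac1{|I_4|}\sum_{i\in I_4}\Big\{\hat d_0(U_i)+\frac{\delta_i}{\pi_0(X_i)}\sum_{j=1}^k\hat A_j(V_i)\hat d_j(U_i)\Big\}.$$
Its first term is a convolution estimator. Estimators are set to zero if a denominator vanishes.

We take $h_j=n^{-1/(2\beta)}$ whenever $j\le\beta-1/2$. This covers every $j$ except $j=k$ when $\alpha<1/2$. In that case $h_k$ is the point of $[n^{-1/(2\beta)},1]$ nearest to $h_*=(n\eta^k)^{-2/(2\beta+1)}$. Note that
$$\zeta_n=\eta^kh_*^\alpha=n^{-1}h_*^{-k-1/2}.\tag{2.1}$$
Comparing exponents in (1.1) also shows that
$$\zeta_n\le\max(\eta,n^{-1/2}),\qquad\text{and}\qquad \zeta_n\le\max(\eta^\beta,n^{-1/2})\ \text{ if }\alpha\ge1/2.\tag{2.2}$$
Hence raising $\eta$ to $n^{-1/2}$ does not change the order of $\rho_n$. For the rest of this section, including the choice of $h_k$, we replace $\eta$ by $\max(\eta,n^{-1/2})$.

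For large $\eta$ we use an augmented inverse probability weighted kernel estimator, in the manner of Robins, Rotnitzky and Zhao (1994); see also Wang (2008). With $h=n^{-1/(2\beta+1)}$, and with $\hat d_0$ computed at this bandwidth, it is
$$\hat q_2=\frac1{|I_4|}\sum_{i\in I_4}\Big[\hat d_0(U_i)+\frac{\delta_i}{\pi_0(X_i)}\{K_h(y-Y_i)-\hat d_0(U_i)\}\Big].$$

**Theorem 1.** *Let Conditions G and T hold. Then, on $\mathcal P(\eta,\omega)$,*
$$\hat q_1-q(y)=O_p(n^{-1/2}+\eta\omega+\eta^\beta+\zeta_n)\qquad\text{for }\eta\le n^{-1/(2\beta+1)},\tag{2.3}$$
$$\hat q_2-q(y)=O_p(n^{-\beta/(2\beta+1)}+\eta\omega)\qquad\text{for }\eta\le1.\tag{2.4}$$

*Proof.* Condition on $I_1$, write $g$ for the density of $U$, and put $D=r(X)-U$. By Condition T we may assume $\|D\|_{M,p}\lesssim\eta$, at the cost of an event of arbitrarily small probability.

Let $Z$ have the law of $D$ given $\delta=1$. Then $E|Z|^{k+1}\lesssim\eta^{k+1}$, because $k+1\le p$ and $E\delta\ge1/(2L)$. Given $\delta=1$, the residual $V=D+\varepsilon$ has density $\bar f(v)=Ef(v-Z)$, which inherits the smoothness bounds of $f$. Put $d_j(u)=(-1)^j\bar f^{(j)}(y-u)$. Lemma 1 with $F(z)=f(y-u-z)$ gives
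$$q(y)=\sum_{j=0}^kE\{c_j(D)d_j(U)\}+O(\eta^\beta).\tag{2.5}$$

We prove (2.3) first. Let $\varphi(t)=Ee^{\mathrm itZ}Ee^{\mathrm it\varepsilon}$, and define $A_j$ like $\hat A_j$ with $\varphi$ in place of $\hat\varphi$. Since $t_lE|\varepsilon|\le1/2$ and $\eta\to0$, we have $|\varphi(t_l)|\ge1/3$ for large $n$. Thus $A_j$ is bounded and $\|\hat A_j-A_j\|_\infty=O_p(n^{-1/2})$. Lemma 1 with $F(z)=e^{\mathrm it_lz}$ and $a=1$ yields
$$E\{A_j(V)|X,\delta\}=\operatorname{Re}\sum_lw_{jl}\Big(\frac{e^{\mathrm it_lD}}{Ee^{\mathrm it_lZ}}-1\Big)=c_j(D)+O\{(|D|+\eta)^{k+1}\}.$$
The left side is bounded, so it is also $O\{(|D|+\eta)^j\}$.

Now condition on $I_2$ as well, assuming $\|\hat A_j-A_j\|_\infty\lesssim n^{-1/2}$. Since $2j\le p$, the function $m_j(X)=E\{\hat A_j(V)|X,\delta\}$ satisfies
$$\|m_j-c_j(D)\|_{M,1}\lesssim\eta^{k+1}+n^{-1/2},\qquad\|m_j\|_{M,2}\lesssim\eta^j+n^{-1/2}.$$
Put $B_0=1$ and $B_j=\delta\hat A_j(V)/\pi_0(X)$. These variables are bounded, and $E(B_j|X)=m_j\pi/\pi_0$ for $j\ge1$. By (2.5), Condition P and the Cauchy–Schwarz inequality,
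$$\sum_{j=0}^kE\{B_jd_j(U)\}=q(y)+O(n^{-1/2}+\eta\omega+\eta^\beta).\tag{2.6}$$
Also $\|E(B_j|X)\|_{M,2}\lesssim\eta^j+n^{-1/2}$ for $j=0,\dots,k$.

Next condition on the indicators in $I_3$. We may assume $N\gtrsim n$. The standard kernel bounds are
$$\sup_u|E\hat d_j(u)-d_j(u)|\lesssim h_j^{\beta-j},\qquad\sup_u\operatorname{Var}\hat d_j(u)\lesssim n^{-1}h_j^{-2j-1}.\tag{2.7}$$
The average of $B_j\hat d_j(U)$ over $I_4$ differs from $E\{B_jd_j(U)\}$ by three terms.

*Smoothing bias.* By (2.7) this is $O\{(\eta^j+n^{-1/2})h_j^{\beta-j}\}$.

*Fluctuation from $I_3$.* Put $G_j(u)=g(u)E(B_j|U=u)$, so that $\|G_j\|_2\lesssim\eta^j+n^{-1/2}$. Given $I_3$, the mean of $B_j\hat d_j(U)$ is
$$\frac{(-1)^j}{N}\sum_{i\in I_3}\delta_i\,G_j*(K_{h_j})^{(j)}(y-V_i).$$
Its variance is at most $LN^{-1}\|G_j\|_2^2\|(K_{h_j})^{(j)}\|_1^2$. Its standard deviation is therefore $O\{(\eta^j+n^{-1/2})n^{-1/2}h_j^{-j}\}$. This is within the bias bound, because $n^{-1/2}\le h_j^\beta$.

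*Fluctuation from $I_4$.* By (2.7) the conditional variance is $O_p(n^{-1}+n^{-2}h_j^{-2j-1})$.

Together with (2.6), these bounds give
$$\hat q_1-q(y)=O_p\Big\{n^{-1/2}+\eta\omega+\eta^\beta+\sum_{j=0}^k\big(\eta^jh_j^{\beta-j}+n^{-1}h_j^{-j-1/2}\big)\Big\}.\tag{2.8}$$
If $h_j=n^{-1/(2\beta)}$, then $\eta^jh_j^{\beta-j}\le\max(\eta^\beta,n^{-1/2})$. If also $j\le\beta-1/2$, then $n^{-1}h_j^{-j-1/2}\le n^{-1/2}$.

It remains to treat $j=k$ when $\alpha<1/2$. If $h_k=h_*$, both terms equal $\zeta_n$ by (2.1). If $h_*>1$, both are at most $1/n$. If $h_*<h_k=n^{-1/(2\beta)}$, the second term is smaller than the first, which we have just bounded. This proves (2.3).

For (2.4), note that the conditional density of $Y$ given $(X,\delta)$ is bounded. Hence the variance of $\hat q_2$ given $I_1$ and $I_3$ is $O_p\{1/(nh)\}$. With $H(X)=K_h*f\{y-r(X)\}$, its conditional mean is
$$EH(X)+E\Big[\Big\{\frac{\pi(X)}{\pi_0(X)}-1\Big\}\{H(X)-\hat d_0(U)\}\Big].$$
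The first term is $q(y)+O(h^\beta)$. Since $f$ is Lipschitz, (2.7) gives $\|H-\hat d_0(U)\|_{M,2}=O_p\{\eta+h^\beta+(nh)^{-1/2}\}$. Condition P completes the proof. □

## 3. The lower bound

Fix any $M\in\mathcal M$ and $\vartheta\in\Theta$, and regard both as known. From now on $U=r_\vartheta(X)$, with density $g$. Let $f_0$ be the density proportional to $(1+v^2)^{-2}$. We call $L$ *sufficiently large* if $f_0$ satisfies Condition F with $L/2$ in place of $L$. This requirement depends only on $\beta$.

Let $e_n$ be the supremum of all $c\ge0$ such that every estimator $\hat q$ satisfies
$$\sup_PP\{|\hat q-q(y)|>c\}\ge1/4,$$
where $P$ runs through the members of $\mathcal P(\eta,\omega)$ with this $M$ and $\vartheta$.

We first allow $\Delta$ and $\pi$ to be random. Let $\xi$ be uniform on $(0,1)$, unobserved, and independent of $(X,\varepsilon)$. A *latent law* is specified by
$$Y=U+\Delta(X,\xi)+\varepsilon,\qquad P(\delta=1|X,\xi,\varepsilon)=\pi(X,\xi).$$
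Here $f$ must satisfy Condition F, the $L_{2p}$-norm of $\Delta(X,\xi)$ must be at most $\eta/2$, and $(1-\omega/2)\pi_0\le\pi\le\pi_0$. Rapidly varying functions of $X$ can imitate $\xi$, a device in the spirit of Robins and Ritov (1997).

**Lemma 2.** *Consider two finite mixtures of $n$-sample distributions of $(X,\delta Y,\delta)$ under latent laws. Suppose their total variation distance is at most $1/2$. Suppose also that every value of $q(y)$ in one mixture exceeds every value in the other by at least $d>0$. Then $e_n\ge d/2$.*

The main construction puts one pattern of random signs into $f$, at scale $h$. It puts the same or the opposite pattern into the $j$-th conditional moment of a shift $\Delta$ of size $b$. The patterns line up in the convolution at $y$, so $q(y)$ depends on whether they agree. Correlated sign priors are used for bilinear functionals by Robins et al. (2009). Our likelihood does not factor over cells, because each observation involves signs at both its fitted value and its residual.

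Moreover, one of the patterns may be detectable. The usual second moment comparison with a fixed null law (Ingster and Suslina, 2003) then fails. The next lemma allows us to keep the informative part of the data.

**Lemma 3.** *Let $\tau,\tau'$ be independent copies of a random variable with finitely many values, and let $R=R(\tau,\tau')\ge0$ satisfy $Ee^{3R^2/8}\le6$. Let the probability measures $P_\tau$ and $Q_\tau$ have densities $\ell_\tau$ and $m_\tau$ with respect to probability measures $P$ and $Q$. Suppose that, for some $s,t,\lambda\ge0$,*
$$\int\ell_\tau\ell_{\tau'}\,dP\le e^{sR},\qquad\int m_\tau m_{\tau'}\,dQ\le e^{tR+\lambda R^2},\qquad t(1+s)+\lambda(1+s)^2\le2^{-11}.$$
*Then the total variation distance between $E(P_\tau\otimes Q_\tau)$ and $(EP_\tau)\otimes Q$ is at most $1/4$.*

Note that $s$ may be large. To state the result of the construction, let $\mu$ be a density that is bounded away from zero on $[-1,1]$. Suppose a variable with density $\mu$ has finite $L_{2p}$-norm $s_\mu$, and put $c_\mu=\min\{1,1/(4s_\mu)\}$.

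**Lemma 4.** *Assume Condition G and let $L$ be sufficiently large. Fix $\mu$, an integer $j\ge1$ and a constant $C_0$. There are $c,h_0>0$ with the following property. For $0<b\le h\le h_0$ with $b\le c_\mu\eta$, put*
$$\Lambda=b^jh^{\beta-j},\qquad a_1=nh^{2\beta+1/2},\qquad a_2=nb^{2j}h^{1/2},\qquad a_3=nh\Lambda^2.$$
*Then $e_n\ge c\Lambda$, provided that*
$$a_1a_2\le C_0,\qquad a_3(1+a_1+a_2)^2\le C_0,\qquad h^{1/2}(h^\beta+b^j)\le C_0\Lambda.\tag{3.1}$$
*If $b=h$ and the Fourier transform of $\mu$ vanishes outside $[-1,1]$, then $a_1$ may be replaced by zero.*

**Theorem 2.** *Assume Condition G and let $L$ be sufficiently large. If $p<\infty$, there are $c>0$ and $n_0$ such that $e_n\ge c\rho_n$ for all $n\ge n_0$ and all $\eta,\omega\in[0,1]$. If $p=\infty$, the same holds for $\eta\le n^{-3/(6\beta+2)}$.*

*Proof.* We obtain the terms of $\rho_n$ one at a time.

*The term $n^{-1/2}$.* A density on the line is not a polynomial, so no distributional derivative of $g$ is zero. Hence there is a smooth, compactly supported $s$ with $g*s''(y)\ne0$. Take $\Delta=0$, $\pi=\pi_0$ and $f=f_0\pm\kappa n^{-1/2}s''$, with a small constant $\kappa>0$. These densities satisfy Condition F and have chi-square distance $O(\kappa^2/n)$. Lemma 2 gives $e_n\gtrsim n^{-1/2}$.

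*The term $\eta\omega$.* Now choose $s$ with $g*s'''(y)\ne0$. For $f=f_0$ or for $f=f_0+\kappa s''$, the density $q_0=f*g$ then has $q_0'(y)\neq0$. Fix this $f$. For a small constant $c_1\le1/2$ and $b=c_1\eta$, we have $|q_0(y-b)-q_0(y+b)|\gtrsim\eta$.

For $w=\pm\omega/4$, let $\sigma=\sigma(\xi)$ be a sign with mean $w$, and set
$$\Delta=b\sigma,\qquad\pi=\pi_0\,\frac{1-\omega/4}{1+w\sigma}.$$
These are latent laws. Given $X$, each of the events $\{\delta=1,\sigma=1\}$ and $\{\delta=1,\sigma=-1\}$ has probability $\pi_0(X)(1-\omega/4)/2$. The data therefore have the same law for both values of $w$. The two values of $q(y)$ differ by $(\omega/4)|q_0(y-b)-q_0(y+b)|$. Thus $e_n\gtrsim\eta\omega$.

*The term $\min\{\eta^\beta,n^{-\beta/(2\beta+1)}\}$.* For $p<\infty$, take $\mu(z)$ proportional to $\{\sin(z/(2m))/z\}^{2m}$ with an integer $m>p+1/2$. Its Fourier transform vanishes outside $[-1,1]$. Apply Lemma 4 with
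$$j=k+2,\qquad b=h=\min\{c_\mu\eta,\ n^{-1/(2\beta+1)}\}.$$
Then $\Lambda=h^\beta$ and $a_2\le a_3\le1$, and we may put $a_1=0$. So (3.1) holds and $e_n\gtrsim h^\beta$.

For $p=\infty$, take $\mu$ uniform on $[-1,1]$, with $j,b,h$ as before. We must now keep $a_1$. We have $a_1a_2\le(nh^{2\beta+1})^2\le1$ and $a_3a_1^2=n^3h^{6\beta+2}\le1$, by the restriction on $\eta$. Again (3.1) holds.

*The term $\zeta_n$.* Only the case $\zeta_n\ge\max(\eta^\beta,n^{-1/2})$ remains. Use the same $\mu$, with
$$j=k,\qquad b=c_\mu\eta,\qquad h=h_*=(n\eta^k)^{-2/(2\beta+1)}.$$
By (2.1), $\Lambda=c_\mu^k\zeta_n$ and $\eta\le h\le n^{-1/(2k+1)}$. Let $a$ be the smaller and $A$ the larger of $h^\beta$ and $\eta^k$. Then
$$n^{-1/2}\le\zeta_n\le a,\qquad naAh^{1/2}=1,\qquad\text{and hence}\qquad nhA^2\le1.$$
It follows that $a_1a_2\le(naAh^{1/2})^2=1$, that $a_3\le nha^2\le1$, and that
$$a_3\max(a_1,a_2)^2\le(naAh^{1/2})^2\,nhA^2\le1.$$
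Finally, $h^{1/2}A\le n^{-1/2}\le\zeta_n$. Thus (3.1) holds, and $e_n\gtrsim\zeta_n$. □

## 4. Minimax rate and main result

Define
$$\gamma(\beta)=\begin{cases}\dfrac{1-2\alpha}{2k}+\dfrac{2\alpha}{2k+1},&0<\alpha<1/2,\\[2mm]\dfrac1{2\beta},&1/2\le\alpha\le1.\end{cases}$$
The first line interpolates $1/(2\beta)$ linearly between $\beta=k$ and $\beta=k+1/2$. By convexity it is strictly larger than $1/(2\beta)$.

**Theorem 3.** *Assume Conditions G and T, and let $L$ be sufficiently large. Let $\eta=\eta_n$ and $\omega=\omega_n$ be sequences in $[0,1]$.*

*(a) If $2k\le p<\infty$, then $\rho_n$ in (1.1) is the minimax rate for $q(y)$ on $\mathcal P(\eta,\omega)$. That is, some estimator has error $O_p(\rho_n)$ uniformly on this model, and there is $c>0$ such that, for all large $n$,*
$$\inf_{\hat q}\sup_{P\in\mathcal P(\eta,\omega)}P\{|\hat q-q(y)|>c\rho_n\}\ge1/4.$$
*The lower bound holds even if $M$ and $\vartheta$ are known.*

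*(b) If $2k\le p\le\infty$, then a uniformly root-$n$ consistent estimator of $q(y)$ exists on $\mathcal P(\eta,\omega)$ if and only if*
$$\eta=O(n^{-\gamma(\beta)})\qquad\text{and}\qquad\eta\omega=O(n^{-1/2}).$$

*Proof.* Use $\hat q_1$ if $\eta^\beta+\zeta_n\le n^{-\beta/(2\beta+1)}$, and $\hat q_2$ otherwise. Theorem 1 gives the upper bound for every $p\in[2k,\infty]$, and Theorem 2 gives the lower bound in (a).

We have $\zeta_n=O(n^{-1/2})$ exactly when $\eta=O(n^{-\gamma'})$, where
$$\gamma'=\frac{2k+1-2\alpha}{2k(2k+1)}=\frac{1-2\alpha}{2k}+\frac{2\alpha}{2k+1}.$$
Since $\gamma(\beta)=\max\{\gamma',1/(2\beta)\}$, the conditions in (b) are equivalent to $\rho_n=O(n^{-1/2})$. This proves (b), apart from necessity when $p=\infty$.

In that case apply Theorem 2 to the submodel with radius $\min\{\eta,n^{-3/(6\beta+2)}\}$. Because $3/(6\beta+2)<\gamma(\beta)$, root-$n$ consistency forces $\eta=O(n^{-\gamma(\beta)})$. Theorem 2 then applies to $\eta$ itself and gives the second condition. □

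If $\alpha\ge1/2$, which includes $\beta=2$, the rate is attained at any prescribed confidence level without knowing $\eta$ or $\omega$.

**Corollary 1.** *Assume Conditions G and T and let $\alpha\ge1/2$. For every $\kappa>0$ there are a constant $C$ and an estimator $\hat q$, not depending on $\eta$ or $\omega$, such that for all large $n$,*
$$\sup_{\eta,\omega\in[0,1]}\ \sup_{P\in\mathcal P(\eta,\omega)}P\{|\hat q-q(y)|>C\rho_n\}\le\kappa.$$

*Proof.* For $\alpha\ge1/2$, neither $\hat q_1$ nor $\hat q_2$ involves $\eta$ or $\omega$. Put $s_n=n^{-\beta/(2\beta+1)}$. By (2.4), choose $B$ such that $|\hat q_2-q(y)|\le B(s_n+\eta\omega)$ with probability at least $1-\kappa/2$. Let $\hat q$ be the point of $[\hat q_2-Bs_n,\hat q_2+Bs_n]$ nearest to $\hat q_1$.

On that event $q(y)$ lies within $B\eta\omega$ of the interval, so
$$|\hat q-q(y)|\le\min\{|\hat q_1-q(y)|,\,2Bs_n\}+B\eta\omega.$$
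For $\eta\le n^{-1/(2\beta+1)}$ apply (2.3). For larger $\eta$ use $s_n\le\rho_n$. □

## 5. Examples and discussion

*The working family.* Müller's simulations include $r_t(x)=tx$ and $r_t(x)=e^{tx}$ on $[-1,1]$. Let $\Theta$ be a compact interval not containing zero, and let $\mathcal M$ consist of laws on $[-1,1]$ whose densities have uniformly bounded variation. Then Condition G holds for large $L$.

For Condition T, minimize $|\sum_i\delta_iX_i\{Y_i-r_t(X_i)\}|$ over $\Theta$. At $t=\vartheta$ the sum is $nO_p(\eta+n^{-1/2})$, and its derivative in $t$ is at most $-c\sum_i\delta_iX_i^2$. Moreover, $E\delta X^2$ is bounded away from zero, because $E\delta$ is and $X$ has a bounded density. Hence $\hat\vartheta-\vartheta=O_p(\eta+n^{-1/2})$, and Condition T follows.

*The uncorrected estimator.* Take complete data and the assumptions of Theorem 3 in Müller (2012), which include finite Fisher information. By that theorem her estimator is asymptotically linear, with an influence function of the form
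$$u(X)+s(\varepsilon)+c^\top\dot r_\vartheta(X)\ell(\varepsilon),\qquad\ell=-f'/f.$$
Suppose $f'(y-U)$ is not a linear combination of $1$ and the components of $\dot r_\vartheta(X)$. Then some bounded $\Delta_0(X)$ is orthogonal to these functions and has $B=E\{\Delta_0(X)f'(y-U)\}\ne0$.

The alternatives $r_\vartheta+tn^{-1/2}\Delta_0$ have score $t\Delta_0(X)\ell(\varepsilon)$, which is orthogonal to the influence function. They move $q(y)$ by $-tBn^{-1/2}+o(n^{-1/2})$. By Le Cam's third lemma, the error multiplied by $n^{1/2}$ has a normal limit with mean $tB$ and fixed variance. Since $t$ is arbitrary, the estimator is not uniformly root-$n$ consistent once $n^{1/2}\eta\to\infty$.

*The missingness mechanism.* For $\beta=2$ and $p=2$, the minimax rate is
$$n^{-1/2}+\eta\omega+\min(\eta^2,n^{-2/5}).$$
With known $\pi$, one correction term thus raises the tolerance from $n^{-1/2}$ to the optimal $n^{-1/4}$. With $\omega=1$, (2.2) gives $\rho_n\asymp n^{-1/2}+\eta$ for every $\beta$. Information about $\pi$ does not affect the rate in the correct model, but it is necessary for any gain in tolerance.

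*The role of $\alpha=1/2$.* The last term in (2.5) pairs $\bar f^{(k)}$, of smoothness $\alpha$, with a function that has no smoothness. Quadratic and bilinear functionals in one dimension have an elbow at total smoothness $1/2$ (Bickel and Ritov, 1988; Robins et al., 2009). This explains why an extra regime appears above each integer. For example, take $\beta=5/4$, $p=2$, $\omega=0$ and $\eta=n^{-x}$.

| Range of $x$ | Minimax rate |
|---|---|
| $0\le x\le2/7$ | $n^{-5/14}$ |
| $2/7\le x\le4/11$ | $n^{-5x/4}$ |
| $4/11\le x\le5/12$ | $n^{-(6x+1)/7}$ |
| $x\ge5/12$ | $n^{-1/2}$ |

*Scope.* The bounds concern a fixed point and the worst $\Delta$ of a given size. They do not conflict with good performance for one smooth departure, such as Müller's sinusoid. We have not determined the cost of not knowing $\eta$ when $\alpha<1/2$, or the exact rate for $p=\infty$ beyond the range in Theorem 2.

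## 6. Proofs

### Proof of Lemma 1

The bound on $c_j$ follows by induction from the recursion. Taylor expansion at zero gives
$$EF^{(j)}(Z)=\sum_{l=j}^kF^{(l)}(0)\frac{EZ^{l-j}}{(l-j)!}+O(\eta^{k+a-j}).$$
Multiply by $c_j(z)$ and sum over $j$. By the recursion, the main terms add up to $\sum_{l\le k}F^{(l)}(0)z^l/l!=F(z)+O(|z|^{k+a})$. The remainders are $O\{(|z|+\eta)^{k+a}\}$. □

### Proof of Lemma 2

Let $\hat q$ be an estimator. Compare it with a point at distance at least $d/2$ from both sets of values and lying between them. This gives a test whose two error probabilities add up to at least $1/2$. Hence, under one of the latent laws, $|\hat q-q(y)|\ge d/2$ with probability at least $1/4$. We approximate this law by members of the model.

Since $U$ has a density, the covariate space splits into cells $C_1,\dots,C_J$ of probability $1/J$. Draw independent uniform variables $\xi_1,\dots,\xi_J$. For $x\in C_l$ put $\Delta_J(x)=\Delta(x,\xi_l)$ and $\pi_J(x)=\pi(x,\xi_l)$. Each realization defines a regression law with responses missing at random that satisfies Conditions F and P.

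For square-integrable $H$, the sum $\sum_l\int_{C_l}H(x,\xi_l)\,M(dx)$ has mean $EH(X,\xi)$ and variance at most $EH^2(X,\xi)/J$. Apply this to $H=f(y-r_\vartheta-\Delta)$ and, if $p<\infty$, to $H=|\Delta|^p$. As $J\to\infty$, the value $q(y)$ converges in probability to its latent value, and Condition R holds with probability tending to one. For $p=\infty$, Condition R holds almost surely.

With probability at least $1-n^2/J$, the $n$ covariates lie in different cells and so receive independent uniform variables. The average of the $n$-sample laws therefore converges in total variation to the latent $n$-sample law. Letting $J\to\infty$ with $n$ fixed shows that $e_n\ge c$ for every $c<d/2$. □

### Proof of Lemma 3

Put $\bar\ell=E\ell_\tau$ and $A=\{\bar\ell\ge1/8\}$. Twice the total variation distance equals
$$\iint|E\{\ell_\tau(m_\tau-1)\}|\,dQ\,dP.$$
The contribution of $A^c$ is at most $2\int_{A^c}\bar\ell\,dP\le1/4$. By the Cauchy–Schwarz inequality, the square of the contribution of $A$ is at most
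$$E\Big\{W\Big(\int m_\tau m_{\tau'}\,dQ-1\Big)\Big\},\qquad W=\int_A\frac{\ell_\tau\ell_{\tau'}}{\bar\ell}\,dP.\tag{6.1}$$
The weight $W$ satisfies both $EW\le1$ and $0\le W\le8e^{sR}$.

On $\{R\le8(1+s)\}$ we have $tR+\lambda R^2\le64\cdot2^{-11}=1/32$. Using $EW\le1$, this event contributes at most $e^{1/32}-1$ to (6.1).

On the complement we have $R>8$, $sR\le R^2/8$ and $tR+\lambda R^2\le R^2/8$. Using $W\le8e^{sR}$, it contributes at most
$$8E\{e^{R^2/4}1(R>8)\}\le8e^{-8}Ee^{3R^2/8}\le48e^{-8}.$$
The sum of the two bounds is less than $1/16$. Twice the distance is therefore at most $1/4+1/4$. □

### Proof of Lemma 4

Constants may depend on $\mu,j,\beta,L,g$ and $y$, but not on $n,b,h$ or the signs. We take $h_0\le1$.

*Construction.* Let $\psi$ be a real, even Schwartz function whose Fourier transform is zero on $[-1,1]$ and one on $[2,9]$. All moments of $\psi$ vanish. Let $\nu$ be a smooth density supported in $[-1/20,1/20]$, and put $\chi=\nu_{b/h}*\psi^{(j)}$.

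Since $b\le h$, the functions $\psi,\chi$ and their primitives from $-\infty$ are uniformly $O\{(1+|z|)^{-6}\}$. The Fourier transform of $\nu_{b/h}$ has modulus at least $1/2$ on $[2,9]$, so that of $\chi$ has modulus at least one there.

Being of bounded variation, $g$ is bounded away from zero on some interval $I=[u_0,u_1]$. Put $J=\lfloor(u_1-u_0)/h\rfloor$ and $v_l=y-u_0-lh$ for $l=1,\dots,J$. For $x\in\mathbb R^J$ define
$$S_x(v)=\sum_lx_l\psi\Big(\frac{v-v_l}h\Big),\qquad T_x(v)=\sum_lx_l\chi\Big(\frac{v-v_l}h\Big).$$
The points $v_l$ are bounded and have spacing $h$. Hence $(1+|v-v_l|/h)^{-4}\lesssim f_0(v)$ and $\sum_l(1+|v-v_l|/h)^{-2}\lesssim1$, which gives
$$\sum_l(|\psi|+|\chi|)\Big(\frac{v-v_l}h\Big)\lesssim f_0(v).\tag{6.2}$$

Let $\tau$ be uniform on $\{-1,1\}^J$. Put $\sigma=\tau$ in the first mixture and $\sigma=-\tau$ in the second. With a small constant $\kappa\in(0,1]$, take $\pi=\pi_0$ and
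$$f=f_0+\kappa h^\beta S_\tau.$$
This is a density by (6.2), with the same mean and variance as $f_0$. It satisfies Condition F because $\|S_\tau^{(i)}\|_\infty\lesssim h^{-i}$ for $i\le k+1$.

Given $X$, let $\Delta$ have the density
$$\mu_b+\kappa\,T_\sigma(y-U)\,b^j(\nu_b)^{(j)}.$$
Since $|\nu^{(j)}|\lesssim\mu$ and $\int\nu^{(j)}=0$, this is a density bounded by $2\mu_b$ for small $\kappa$. The $L_{2p}$-norm of $\Delta$ is thus at most $2bs_\mu\le\eta/2$. Writing $\Delta$ as a conditional quantile transform of $\xi$, we obtain a latent law.

Given $X$, the variable $V=Y-U$ has density $\bar f_0+H_1+H_2+H_3$, where $\bar f_0=\mu_b*f_0$ and
$$
\begin{aligned}
H_1&=\kappa h^\beta\,\mu_b*S_\tau(v),\\
H_2&=\kappa b^j\,T_\sigma(y-U)\,\nu_b*f_0^{(j)}(v),\\
H_3&=\kappa^2\Lambda\,T_\sigma(y-U)\,T_\tau(v).
\end{aligned}
$$
Each $H_i$ integrates to zero in $v$. We have $f_0\lesssim\bar f_0$, $|f_0^{(j)}|\lesssim f_0$ and $\nu\lesssim\mu$. With (6.2), these give $|H_i|\lesssim\kappa\bar f_0$.

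*Separation.* To obtain $q(y)$, set $v=y-U$ and take expectations. The functions $S_\tau$ and $T_\sigma$ have primitives bounded by $Ch$. The functions $g*\mu_b$ and $u\mapsto g(u)\,\nu_b*f_0^{(j)}(y-u)$ have uniformly bounded variation. Integration by parts therefore yields
$$q(y)=g*\bar f_0(y)\pm\kappa^2\Lambda\int g(y-v)T_\tau^2(v)\,dv+O\{h(h^\beta+b^j)\},\tag{6.3}$$
with the plus sign in the first mixture and the minus sign in the second. By (3.1) the remainder is $O(C_0h^{1/2}\Lambda)$.

The interval $[2,9]$ contains a full period of $t\mapsto\sum_l\tau_le^{\mathrm ilt}$. Plancherel's identity thus gives $\|T_\tau\|_2^2\ge hJ\gtrsim1$. By the decay of $\chi$, the integral of $T_\tau^2$ outside $y-I$ is $O(h)$. So the integral in (6.3) is bounded away from zero, for every $\tau$. Once $\kappa$ is fixed and $h_0$ is small enough, the two sets of values of $q(y)$ are separated by at least $c\kappa^2\Lambda$.

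*Distance between the mixtures.* For $i=1,2,3$, let $P^{(i)}$ be the law of $(X,V)$ with marginal $M$ and conditional density $\bar f_0+3H_i$. These are probability measures for small $\kappa$, and their average is the law constructed above. Our data, including the indicators, can therefore be generated from three independent $n$-samples, one from each $P^{(i)}$, by a randomization that does not involve the signs. It suffices to bound the distance for these three samples.

Define the positive semidefinite forms
$$\Gamma_1(x,x')=\int\frac{(\mu_b*S_x)(\mu_b*S_{x'})}{\bar f_0},\qquad\Gamma_2(x,x')=\int g(y-\cdot)\,T_xT_{x'},\qquad\Gamma_3(x,x')=\int\frac{T_xT_{x'}}{\bar f_0}.$$
For any functions $\phi_l$ we have $(\sum_lx_l\phi_l)^2\le(\sum_l|\phi_l|)(\sum_lx_l^2|\phi_l|)$. The rescaled copies of $\psi$ and $\chi$, and their convolutions with $\mu_b$, have $L_1$-norm $O(h)$. With (6.2), it follows that $\Gamma_i(x,x)\le C_1h|x|^2$ for $i=1,2,3$. Put
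$$R=\max_i\frac{|\Gamma_i(\tau,\tau')|}{C_1hJ^{1/2}}.$$
Given $\tau'$, each normalized form is a Rademacher sum $W$ whose coefficient vector has length at most one. Hence $Ee^{tW}\le e^{t^2/2}$, and integrating over a normal $t$ with mean zero and variance $3/4$ gives $Ee^{3W^2/8}\le2$. Thus $Ee^{3R^2/8}\le6$.

Take likelihood ratios with respect to $n$-samples from $M(dx)\bar f_0(v)\,dv$. Within either mixture, the inner products of the likelihood ratios at $\tau$ and $\tau'$ are, for the three samples,
$$
\begin{aligned}
(1+9\kappa^2h^{2\beta}\Gamma_1)^n&\le\exp(C\kappa^2a_1R),\\
\Big\{1+9\kappa^2b^{2j}\Gamma_2\int\frac{(\nu_b*f_0^{(j)})^2}{\bar f_0}\Big\}^n&\le\exp(C\kappa^2a_2R),\\
(1+9\kappa^4\Lambda^2\Gamma_2\Gamma_3)^n&\le\exp(C\kappa^4a_3R^2).
\end{aligned}
$$
Here $\Gamma_i=\Gamma_i(\tau,\tau')$, and we used $J\lesssim1/h$. If $b=h$ and the Fourier transform of $\mu$ vanishes outside $[-1,1]$, then $\mu*\psi=0$. In that case $H_1=0$, and the first bound holds with $a_1=0$.

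Suppose $a_1\ge a_2$. Apply Lemma 3 with $P_\tau$ the law of the first sample and $Q_\tau$ the joint law of the other two, taking
$$s=C\kappa^2a_1,\qquad t=C\kappa^2a_2,\qquad\lambda=C\kappa^4a_3.$$
By (3.1) and $a_2\le(a_1a_2)^{1/2}$, the lemma applies if $\kappa$ is small enough in terms of $C_0$. The first sample depends only on $\tau$, so $(EP_\tau)\otimes Q$ is the same for both mixtures. Each mixture is within $1/4$ of this law, and their distance is at most $1/2$.

If $a_2>a_1$, index both mixtures by $\sigma$ and exchange the roles of the first two samples. The vector $\sigma$ is uniform in both mixtures, the second sample depends only on $\sigma$, and $R(\sigma,\sigma')=R(\tau,\tau')$. The same bound follows. Lemma 2 now gives $e_n\gtrsim\Lambda$. □

## References

[1] Balakrishnan, S., Kennedy, E.H. and Wasserman, L., 2023. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

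[2] Bickel, P.J. and Ritov, Y., 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A*, 50, 381-393.

[3] Bonhomme, S., Jochmans, K. and Weidner, M., 2024. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

[4] Escanciano, J.C. and Jacho-Chávez, D.T., 2012. $\sqrt n$-uniformly consistent density estimation in nonparametric regression models. *J. Econometrics*, 167, 305-316.

[5] Frees, E.W., 1994. Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517-525.

[6] Ingster, Yu.I. and Suslina, I.A., 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[7] Jin, J., Mackey, L. and Syrgkanis, V., 2025. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

[8] Jin, J. and Syrgkanis, V., 2024. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

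[9] Mackey, L., Syrgkanis, V. and Zadik, I., 2018. Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning.*

[10] Müller, U.U., 2012. Estimating the density of a possibly missing response variable in nonlinear regression. *J. Statist. Plann. Inference*, 142, 1198-1214.

[11] Robins, J.M. and Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16, 285-319.

[12] Robins, J.M., Rotnitzky, A. and Zhao, L.P., 1994. Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, 89, 846-866.

[13] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A., 2009. Semiparametric minimax rates. *Electron. J. Stat.*, 3, 1305-1321.

[14] Sacks, J. and Ylvisaker, D., 1978. Linear estimation for approximately linear models. *Ann. Statist.*, 6, 1122-1137.

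[15] Schick, A. and Wefelmeyer, W., 2013. Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli*, 19, 2250-2276.

[16] Støve, B. and Tjøstheim, D., 2012. A convolution estimator for the density of nonlinear regression observations. *Scand. J. Statist.*, 39, 282-304.

[17] Wang, Q., 2008. Probability density estimation with data missing at random when covariables are present. *J. Statist. Plann. Inference*, 138, 568-587.
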